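\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Analysis of the Redistribution Framework\\ for Single-Item Diffusion Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Zhang, Zhao and Zhao gave a black-box framework for returning the revenue of a single-item diffusion auction to its participants. For a non-deficit auction, the framework preserves individual rationality and incentive compatibility. For a revenue monotonic auction, it runs no deficit. For an individually rational, non-deficit and revenue invariant auction with bounded valuations, the unreturned revenue tends to zero when the market grows evenly. We give a short proof of these results, for the same mechanism on arbitrary networks, with the hypotheses understood as in the original proofs. The key observation is that the recursion defining the shares telescopes: every participant is sent an equal share, and her ancestors take commissions on the way. In the resulting formula, an agent can influence her rebate only through the total number of participants.
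\end{abstract}

\section{Introduction}

A sponsor who wants to allocate an item without making a profit can hold an auction and then return the proceeds. The difficulty is to do so without giving the bidders a reason to lie. For the Vickrey auction~\cite{vickrey}, the rule of Bailey~\cite{bailey} and Cavallo~\cite{cavallo} pays each of the $n$ bidders a $1/n$ fraction of the revenue that would be raised without her.

In a diffusion auction~\cite{li}, the bidders also decide which of their neighbours to invite. Equal fractions then fail, because each invitation dilutes the inviter's rebate. Zhang, Zhao and Chen~\cite{zhang} overcame this for one auction, using rebates proportional to the sizes of subtrees. Gu, Zhang, Zhao and Zhao~\cite{gu} then gave a network-based redistribution mechanism framework (NRMF) that takes the auction as an input. Their main result consists of four guarantees \cite[Theorems 3.4, 3.5, 3.8 and 3.12]{gu}. The output is individually rational if the input is individually rational and non-deficit. It is incentive compatible if the input is incentive compatible and non-deficit. It is non-deficit if the input is revenue monotonic. Finally, for an individually rational, non-deficit and revenue invariant input with bounded valuations, it is asymptotically budget-balanced, exactly or approximately, under two respective growth conditions.

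The proof in~\cite{gu} is the only one we know. Most of its work concerns a recursive sharing rule on a tree, for which it needs three lemmas: a sign check, an induction from the root that compares two runs of the recursion, and an induction from the leaves that adds up the shares. We solve the recursion instead. The signs and sums can be read off from the solution. It also puts each rebate in the form $A-A'/n$, where $n$ is the number of participants and $A,A'\ge 0$ do not depend on the recipient's report. Incentive compatibility follows directly on general networks, with no need to follow how the tree changes after a deviation.

The mechanism and the guarantees are due to~\cite{gu}. So is the final step, in which only two branches contribute to the surplus; an earlier form of it is in~\cite{zhang}. Counting the agents who can be reached without a given agent is a standard device in diffusion auctions~\cite{li}. Rewards that are split along a referral path appear in query incentive networks~\cite{kleinberg,cebrian} and multi-level marketing~\cite{emek}. In particular, Rahwan et al.~\cite{rahwan} divide one unit per agent equally among her and her ancestors. Our contribution is to show that the rule of~\cite{gu} is also a splitting rule, and to obtain the proof from this fact.

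We use the hypotheses as the proofs in~\cite{gu} use them. At three points, a literal reading of the printed statements would make them false: the non-deficit assumption for incentive compatibility, the meaning of removing an agent, and the wording of revenue invariance. We flag each point where it arises and give the counterexamples in Section~\ref{sec:instances}. They are not needed for the proof.

\section{Preliminaries}

A sponsor $s$ with neighbour set $r_s$ has one item. Each agent $i\in N$ has a type $\theta_i=(v_i,r_i)$, consisting of a valuation $v_i\ge0$ and a neighbour set $r_i$. She reports $\theta_i'=(v_i',r_i')$ with $r_i'\subseteq r_i$. A report profile $\theta'$ defines a directed graph, with edges from $s$ to $r_s$ and from each $i$ to $r_i'$. The \emph{participants} are the agents reachable from $s$, and $n$ denotes their number.

For a set $X$ of agents, $\theta'-X$ is the profile in which the agents of $X$ are absent, so that their vertices are deleted. The participants \emph{lost} by this removal are those in $X$ and those who are cut off from $s$. Profiles with absent agents are included in all definitions below.\footnote{In~\cite{gu}, a removed agent is given the report $(0,\emptyset)$ and is treated in the proofs as not participating. Our proofs also hold word for word if $\theta'-X$ means that the agents of $X$ report $(0,\emptyset)$. What matters is that removal has the same meaning in the framework and in the revenue conditions; see Example~\ref{ex:removal}.}

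\begin{definition}
A \textbf{diffusion auction mechanism} $\mathcal M=(\pi,x)$ assigns to each agent an allocation $\pi_i(\theta')\in\{0,1\}$ and a payment $x_i(\theta')\in\mathbb R$, with $\sum_i\pi_i(\theta')\le1$. Non-participants have $\pi_i=x_i=0$, and their reports do not affect the outcome.
\end{definition}

Agent $i$'s utility is $u_i(\theta_i,\theta')=\pi_i(\theta')v_i-x_i(\theta')$, and the revenue is $S(\theta')=\sum_i x_i(\theta')$.

\begin{definition}
A mechanism is
\begin{itemize}
\item \textbf{individually rational} (IR) if $u_i(\theta_i,\theta')\ge0$ whenever $v_i'=v_i$;
\item \textbf{incentive compatible} (IC) if $\theta_i'=\theta_i$ maximizes $u_i(\theta_i,\theta')$, for every agent $i$, every type $\theta_i$ and all reports of the others;
\item \textbf{non-deficit} (ND) if $S(\theta')\ge0$ for every $\theta'$.
\end{itemize}
\end{definition}

\begin{definition}
Along a sequence of profiles with $n\to\infty$, a mechanism is \textbf{asymptotically budget-balanced} (ABB) if $S(\theta')\to0$. It is \textbf{$\epsilon$-ABB} if $\limsup S(\theta')\le\epsilon$.
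\end{definition}

\section{Analysis of the Redistribution Framework}

We first solve the sharing recursion and then derive the four guarantees.

\subsection{Reward Sharing by Commissions}

Consider a tree with root $s$ and $n\ge1$ agents. Let $p_i$ be the parent of $i$, let $T_i$ consist of $i$ and her descendants, and let $c_i=|T_i|-1$. Thus $c_s=n$. A \emph{branch} is a set $T_m$ with $m$ a child of $s$. The following rule from~\cite{gu} divides a unit reward.

\begin{framed}
\noindent\textbf{Proportional Reward Sharing in a Tree (PRST)}

\smallskip\noindent
Fix $0<\alpha<1$ and set $\Omega_s=1$. For each agent $i$, from the root downwards, let
\begin{gather*}
\mathsf{total}=\frac{c_i+1}{c_{p_i}},\qquad \mathsf{base}=\frac1{c_{p_i}-c_i},\\
\Omega_i=\Omega_{p_i}(\mathsf{total}-\mathsf{base})(1-\alpha),\qquad
\omega_i=\Omega_{p_i}\cdot\mathsf{total}-\Omega_i .
\end{gather*}
The share of $i$ is $\omega_i$.
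\end{framed}

Define the \emph{commission rate} $h_i$ and the \emph{surviving fraction} $Q_i$ of agent $i$ by
\[
h_i=\alpha+\frac{1-\alpha}{c_{p_i}-c_i},\qquad
Q_i=\prod_{j\text{ strictly between }s\text{ and }i}(1-h_j).
\]
Since $c_{p_i}-c_i\ge1$, we have
\begin{equation}\label{eq:rate}
\frac1{c_{p_i}-c_i}\le h_i\le1 .
\end{equation}

\begin{lemma}\label{lem:share}
The PRST shares are
\begin{equation}\label{eq:share}
\omega_i=\frac{Q_i\,(1+h_ic_i)}{n}\ \ge 0,
\end{equation}
and the shares in each branch $T_m$ sum to $|T_m|/n$.
\end{lemma}

\begin{proof}
We have $\mathsf{total}-\mathsf{base}=\frac{c_i}{c_{p_i}}(1-\mathsf{base})$ and $(1-\mathsf{base})(1-\alpha)=1-h_i$. Hence
\[
\Omega_i=(1-h_i)\,c_i\cdot\frac{\Omega_{p_i}}{c_{p_i}} .
\]
So the ratio $\Omega_j/c_j$, which is $1/n$ at the root, is multiplied by $1-h_j$ when we step down to a non-leaf $j$. Therefore $\Omega_{p_i}/c_{p_i}=Q_i/n$, and $\omega_i=\frac{Q_i}{n}\bigl(c_i+1-(1-h_i)c_i\bigr)$, which is~\eqref{eq:share}.

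Now send an amount $1/n$ from $s$ to each agent along the tree. Every intermediate agent $j$ keeps the fraction $h_j$ of what reaches her, and the addressee keeps the rest. Agent $i$ collects $Q_i/n$ from her own transfer and $h_iQ_i/n$ from each of the $c_i$ transfers to her descendants, which makes $\omega_i$ in all. Each transfer is spent entirely in its addressee's branch, so $T_m$ collects $|T_m|/n$.
\end{proof}

For instance, the running example of \cite[Figure 3]{gu} has $n=18$, $\alpha=1/2$, a child $A$ of $s$ with $c_A=5$, and a child $B$ of $A$ with $c_B=2$. The rates are $h_A=7/13$ and $h_B=2/3$. Formula~\eqref{eq:share} gives $\omega_A=8/39$ and $\omega_B=7/117$, as computed there.

\subsection{Properties of the Framework on Networks}

An agent $j$ is a \emph{critical ancestor} of a participant $i\ne j$ if every path from $s$ to $i$ visits $j$. This is the ancestor relation of a tree on $s$ and the participants, known as the dominator tree~\cite{lengauer} or the \emph{diffusion critical tree}. From now on, $p_i$, $T_i$ and $c_i$ refer to this tree. Thus $T_j$ is exactly the set of participants lost by removing agent $j$.

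\begin{framed}
\noindent\textbf{Network-based Redistribution Mechanism Framework (NRMF)}

\smallskip\noindent
\textsc{Input}: an auction $\mathcal M^a=(\pi^a,x^a)$ with revenue $S^a$, and a profile $\theta'$.
\begin{enumerate}
\item Compute the PRST shares $\omega_i$ on the diffusion critical tree.
\item For each branch $T_m$, let $B_m=S^a(\theta'-\{m\})$, the revenue without that branch.
\item Give each $i\in T_m$ the rebate $R_i=\omega_iB_m$. Non-participants have $R_i=0$.
\end{enumerate}
\textsc{Output}: the allocation $\pi=\pi^a$ and the payments $x_i=x_i^a-R_i$.
\end{framed}

An agent's utility under NRMF is her utility under $\mathcal M^a$ plus $R_i$. The results below hold for every network and every $\alpha\in(0,1)$.

\begin{theorem}\label{thm:ir}
If $\mathcal M^a$ is IR and ND, then the output of NRMF is IR.
\end{theorem}

\begin{proof}
We have $\omega_i\ge0$ by Lemma~\ref{lem:share} and $B_m\ge0$ by ND, so $R_i\ge0$.
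\end{proof}

The next statement includes ND. In~\cite{gu}, this assumption is announced before the theorems and used in the proof of Theorem~3.5, but it is omitted from that theorem's statement. It cannot be dropped (Example~\ref{ex:deficit}).

\begin{theorem}\label{thm:ic}
If $\mathcal M^a$ is IC and ND, then the output of NRMF is IC.
\end{theorem}

\begin{proof}
Since $\mathcal M^a$ is IC, it suffices to show that a truthful report maximizes $R_i$. Hold the other reports constant, and call a quantity \emph{fixed} if it does not depend on $i$'s report.

A simple path from $s$ to $i$ uses no edge leaving $i$, so the set of these paths is fixed. If it is empty, then $R_i=0$ for every report. Otherwise it determines the chain $s,m,\dots,i$ leading to $i$ in the critical tree, where possibly $m=i$.

For $j$ on this chain, put $o_j=n-c_j$, so that $o_s=0$. For $j\ne s$, the number $o_j=n+1-|T_j|$ counts the vertices, including $s$, that can be reached from $s$ without visiting $j$. A path from $s$ that avoids $j$ never visits $i$. Hence every $o_j$ is fixed, and, taking $j=m$, so is $B_m$. Since $c_{p_j}-c_j=o_j-o_{p_j}$, the rates on the chain are fixed, and so is $Q_i$. Substituting $c_i=n-o_i$ into~\eqref{eq:share} gives
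\begin{equation}\label{eq:rebate}
R_i=B_mQ_i\left(h_i-\frac{h_io_i-1}{n}\right),
\end{equation}
where everything except $n$ is fixed. Here $B_mQ_i\ge0$, and $h_io_i\ge h_i(o_i-o_{p_i})\ge1$ by~\eqref{eq:rate}. So $R_i$ is non-decreasing in $n$. Finally, $n$ does not depend on $v_i'$ and is largest when $r_i'=r_i$.
\end{proof}

We turn to the budget. If $n=0$, no money changes hands. Otherwise the branches partition the participants, and Lemma~\ref{lem:share} shows that the sponsor keeps
\begin{equation}\label{eq:surplus}
S(\theta')=\sum_{\text{branches }T_m}\frac{|T_m|}{n}\,\bigl(S^a(\theta')-B_m\bigr).
\end{equation}
Two conditions on the input control the terms of this sum.

\begin{definition}
$\mathcal M^a$ is \textbf{revenue monotonic} if $S^a(\theta'-X)\le S^a(\theta')$ for all $\theta'$ and $X$.
\end{definition}

\begin{definition}\label{def:invariant}
Let $W(\theta')$ consist of the winner at $\theta'$ and her critical ancestors; it is empty if nobody wins. $\mathcal M^a$ is \textbf{revenue invariant} if $S^a(\theta'-X)=S^a(\theta')$ whenever no participant lost by removing $X$ wins at $\theta'$ or at $\theta'-W(\theta')$.
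\end{definition}

The conditions in~\cite{gu} also cover the withdrawal of edges, which we do not need to assume. In Definition~\ref{def:invariant}, the set $W$ comes from the larger of the two profiles, as in the proof of \cite[Theorem 3.12]{gu}. The wording of \cite[Definition 3.7]{gu} suggests the smaller one, but that theorem would then fail (Example~\ref{ex:reading}).

\begin{theorem}\label{thm:nd}
If $\mathcal M^a$ is revenue monotonic, then the output of NRMF is ND.
\end{theorem}

\begin{proof}
Every term of~\eqref{eq:surplus} is non-negative.
\end{proof}

\begin{definition}
A sequence of critical trees with $n\to\infty$ is \textbf{evenly growing} if $\max_m|T_m|/n\to0$.\footnote{In~\cite{gu}, the limit is required of all subtrees. We write it with a maximum because it is applied there to the winner's branch, which may change with $n$.} It is \textbf{branch-independent growing} if there is a constant number $K$ of branches and $|T_m|/n\to1/K$ for each of them.
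\end{definition}

\begin{theorem}\label{thm:abb}
Suppose that $\mathcal M^a$ is IR, ND and revenue invariant, and that all possible valuations are at most $\overline v$. Then, for $n\ge1$, the output of NRMF satisfies
\[
|S(\theta')|\le 2\overline v\,\max_m\frac{|T_m|}{n}.
\]
In particular, it is ABB when the critical tree is evenly growing, and $\epsilon$-ABB with $\epsilon=2\overline v/K$ when the tree is branch-independent growing.
\end{theorem}

\begin{proof}
Applying IR with the reports as true types gives $x_i^a\le\pi_i^a\,\overline v$. Together with ND, this puts every revenue of $\mathcal M^a$ in $[0,\overline v]$, so $|S^a(\theta')-B_m|\le\overline v$. At most two branches contain a winner at $\theta'$ or at $\theta'-W(\theta')$. For every other branch, revenue invariance with $X=\{m\}$ gives $B_m=S^a(\theta')$. So at most two terms of~\eqref{eq:surplus} are non-zero, and the bound follows.
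\end{proof}

As in~\cite{gu}, the constant $\overline v$ may be replaced by any bound on the differences $|S^a(\theta')-B_m|$.

\section{Instances of the Framework}\label{sec:instances}

If every agent is a neighbour of the sponsor, then~\eqref{eq:share} gives $\omega_i=1/n$. With the Vickrey auction as input, this is the Bailey--Cavallo rule. With a fixed tie-breaking order, the two winners in Definition~\ref{def:invariant} are the two highest bidders. The auction is therefore revenue invariant, and at most $2\overline v/n$ is left unreturned.

The following three instances justify our reading of the hypotheses.

\begin{example}[IC of the input is not enough]\label{ex:deficit}
Let $\mathcal M^a$ never allocate the item and pay $1$ to each neighbour of $s$ who is present. It is IC and IR, but not ND. Take $N=\{a,b,d\}$ and $r_s=\{a,b\}$, where only $a$ can invite $d$. Then $B_a<0$. Inviting $d$ raises $\omega_a$ from $1/2$ to $1/2+\alpha/6$ and so lowers $a$'s utility. The output is not IC.
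\end{example}

\begin{example}[Removal must have one meaning]\label{ex:removal}
Suppose that NRMF keeps a removed agent as a zero bidder, while revenue monotonicity counts her as a participant. That condition compares only profiles whose common participants make the same bids, so it then says nothing about this removal. Take $N=r_s=\{a,b\}$. Offer the item to $a$ at price $1$ if $b$ bids $0$, and make no sale otherwise. Both agents always participate, so this auction is trivially revenue monotonic in that sense. If both bid $1$, then $S^a=B_a=0$ and $B_b=1$. Hence $S=-1/2$, a deficit.
\end{example}

\begin{example}[$W$ cannot come from the smaller profile]\label{ex:reading}
Take $N=r_s=\{0,1,\dots,2k\}$, with partners $\{1,2\},\dots,\{2k-1,2k\}$. Call a participant other than $0$ \emph{single} if her partner is absent. If there are singles, give the item for free to the one with the least index. Otherwise offer it to agent $0$, if present, at price $1$. This auction is IR, IC and ND.

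Let $Y\subseteq Z$ be two sets of participants, with the same bids on $Y$ and different revenues. We check that some agent of $Z\setminus Y$ wins in $Z$, or in $Z$ without the winner of $Y$.
\begin{itemize}
\item If $Y$ has revenue $1$, then $Y$ has no singles, while the winner in $Z$ is single. So she is not in $Y$.
\item If $Z$ has revenue $1$, then its winner is $0$. Either $0\notin Y$, or the winner $j$ in $Y$ is single. In the second case, $j$'s partner lies in $Z\setminus Y$ and wins in $Z\setminus\{j\}$.
\end{itemize}
Thus the auction would be revenue invariant if $W$ came from the smaller profile. But when everyone is present and bids $1$, we have $S^a=1$ and $B_m=0$ for all $m$. So $S=1$ for every $k$, although the critical tree is an evenly growing star.
\end{example}

\section{Discussion and Conclusion}

PRST is an equal division on which ancestors take commissions. Under the stated assumptions on the input auction, this yields all four guarantees of NRMF. The commissions stay inside a branch, which gives the surplus formula~\eqref{eq:surplus}. The rates that affect an agent depend only on parts of the network that can be reached without her, which gives the rebate formula~\eqref{eq:rebate}.

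The proof also shows which features of PRST are needed. Choose any rates $h_j$ that are determined by $o_j$ and $o_{p_j}$ and satisfy $1/o_j\le h_j\le1$, and define the shares by~\eqref{eq:share}. Then Theorems~\ref{thm:ir}, \ref{thm:ic}, \ref{thm:nd} and~\ref{thm:abb} hold with the same hypotheses and proofs. By~\eqref{eq:rebate}, the lower limit $1/o_j$ is the rate at which an inviter's commissions exactly offset the dilution caused by her invitees.

\end{document}
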